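# Decentralized Estimation under Common Interference: Which Networks Attain the Minimum Bit Rate at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ sensors, each making one noisy scalar observation of a known linear combination of a parameter and $q$ unknown interferers, all of size at most $V$. We ask for the least $R$ such that, as $V\to\infty$, a total of $R\log V$ bits lets a fusion center match the Best Linear Unbiased Estimator (BLUE). A cut-set argument gives $R\ge\rho$, where $\rho$ depends only on the interference gains. For a scalar parameter, we determine for **every** identifiable choice of real gains whether $R=\rho$. Equality holds if and only if, in one of finitely many extremal subnetworks, the gains left after interference cancellation are linearly independent over the field generated by the normalized interference gains. The upper bound is achieved by deterministic one-shot schemes that do not use the noise distributions. The converse covers all nonlinear block codes, even with Gaussian parameters and noises. When the interference gains are algebraic and the sensors' gain vectors are separated in angle, $R-\rho$ has exact order $1/\log(2\mathfrak h)$, where $\mathfrak h$ is the height of the obstructing relations. We also give an exact criterion for vector parameters when the interference gains are in general position.

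## 1 Introduction

A sensor network estimates a physical quantity from observations that are made in different places and must be compressed separately. The basic design question is how many bits the sensors have to send before the fusion center does as well as it would with the raw data. Luo and Xiao [12] studied this question for observations $x_k=\theta+n_k$ with unequal noise variances and unknown noise distributions. Their decentralized estimation scheme (DES) uses message lengths logarithmic in the local Signal to Noise Ratio (SNR), and its Mean Square Error (MSE) is at most $25/8$ times that of the BLUE. They proposed to handle general linear models by letting each sensor invert its own observation matrix.

Local inversion is impossible when a sensor sees the parameter mixed with other unknowns, such as a background level, a jammer, or the remaining coefficients of a spatial field. The interference must then be cancelled across sensors, after compression. With $q$ interferers in general position and a scalar parameter, the obvious solution forwards $q+1$ observations. The cut-set bound only requires the equivalent of $K/(K-q)$ observations. It therefore leaves open the possibility that a large network can remove interference almost for free.

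Fusion with the fewest real-valued messages was studied by Luo and Tsitsiklis [11]. For digital messages, the modular coding idea of Körner and Marton [8] was applied to linear functions of Gaussian sources in [9, 19], and to two relays with common interference in [14]. The ratio $K/(K-q)$ is familiar from the repair of storage codes [5]. There it can be approached by interference alignment [3], attained using subfields [16], and approached over prime fields, for certain codes, with arithmetic progressions [4]. Li [10] showed that Reed–Solomon repair at exact cut-set equality must be linear over the prime field. For Gaussian interference channels, almost all real gains give full degrees of freedom [13], explicit sufficient conditions are known [15], and nonzero rational gains cause a loss [6, 20]. These results suggest that the arithmetic of the gains matters in sensing too. To our knowledge, they do not decide whether a given real sensor network attains its bound.

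In this paper we give a necessary and sufficient condition, for fixed networks of scalar sensors with known gains at high SNR. For a scalar parameter it applies to every pattern of interference (Theorem 5.1). For a vector parameter it applies to interference in general position (Theorem 5.3). For a scalar parameter and algebraic interference gains, we also determine the order of the loss when the condition fails (Theorem 5.2). As an illustration, let sensors at $K>q$ integer positions observe a polynomial field of degree $q\ge1$. Its value at another point $t_0$ can be estimated at rate $K/(K-q)$ exactly when $t_0$ is not an algebraic number of degree less than $K-q$.

Our scheme combines the alignment ideas of [3, 4, 13, 16] with a multiscale decoder, and needs no Diophantine approximation hypothesis. The main contribution is the converse. It shows that the quantization cells of any nearly optimal code behave, in entropy, like cosets of a single vector space over a field determined by the interference.

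The paper is organized as follows. Section 2 defines the rate and the relevant field. Section 3 constructs the DES, and Section 4 analyzes arbitrary efficient messages. Section 5 proves the main theorems and gives examples. Section 6 concludes.

## 2 Problem Formulation

Sensor $k$ observes
$$x_k=c_k^T\theta+a_k^T\eta+n_k,\qquad k=1,\dots,K, \tag{2.1}$$
where $\theta\in[-V,V]^p$ is the parameter and $\eta\in[-V,V]^q$ is the interference. The noises have zero mean, are uncorrelated, and have fixed variances $\sigma_k^2>0$. The designer knows the gains and the variances, but not the noise law. Let $A$ be the matrix with rows $a_k^T$.

We assume throughout that each gain vector $h_k=(c_k,a_k)$ is nonzero and that $\theta$ is identifiable from noiseless observations. Then the BLUE $\bar\theta=\sum_kg_kx_k$ exists. Denote its MSE by $D$. Logarithms are binary.

### 2.1 The rate

A DES consists of fixed-length messages $m_k(x_k)$ and a fusion function $\hat\theta=\Gamma(m_1,\dots,m_K)$. We consider two requirements.

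- **Universal model.** The DES is deterministic. Its MSE must be bounded uniformly in $V\ge2$, the parameters and the noise law. For each noise law, the MSE must tend to $D$ as $V\to\infty$, uniformly in the parameters.
- **Gaussian block model.** Here $(\theta,\eta)\sim\mathcal N(0,V^2I)$, and the noises are independent Gaussians. Each sensor encodes $N$ independent repetitions, where $N$ may depend on $V$. Shared randomness is allowed. The MSE per repetition need only be $V^{o(1)}$.

Let $R_U$ and $R_G$ be the respective infima of
$$\limsup_{V\to\infty}\frac{\text{total number of bits per repetition}}{\log V}.$$
We have $R_G\le R_U$. Indeed, one can run a universal DES with range $V\log V$ and clip its output, since the Gaussian parameters leave this range with probability smaller than any power of $1/V$.

We prove upper bounds for $R_U$ and lower bounds for $R_G$. **The symbol $R$ stands for either quantity.**

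### 2.2 Cores and their fields

For a set $S$ of sensors, let $\nu(S)=|S|-\operatorname{rank}A_S$. This counts the independent interference-free combinations of their observations. Put
$$\rho=\min_{S:\,\nu(S)>0}\frac{|S|}{\nu(S)}. \tag{2.2}$$
A **core** is a minimizer in (2.2) that contains no smaller minimizer. If $1\le q<K$ and every $q$ rows of $A$ are independent, we say that $A$ is in **general position**. In that case $\rho=K/(K-q)$, and the only core is the whole network.

Given $S$, choose $T\subset S$ indexing a basis of the rows of $A_S$, and write
$$a_k=\sum_{j\in T}\lambda_{kj}a_j,\qquad k\in S\setminus T.$$
Join $k$ to $j$ by an edge when $\lambda_{kj}\ne0$, and call $S$ connected if this graph is connected. Both $|S|$ and $\nu(S)$ add over components, so every core is connected.

Multiplying an observation by a nonzero constant does not change $R$. Whenever we work with a connected $S$, we rescale its observations so that $\lambda_{kj}=1$ on the edges of a spanning tree. After this normalization, define
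$$\mathbb F_S=\mathbb Q(\lambda_{kj}:k\in S\setminus T,\ j\in T),\qquad \gamma_k=c_k-\sum_{j\in T}\lambda_{kj}c_j. \tag{2.3}$$
Thus $x_k-\sum_j\lambda_{kj}x_j$ equals $\gamma_k^T\theta$ plus noise. Let $w^{(k)}\in\mathbb F_S^S$ be the coefficient vector of this combination, and let $W_S$ be the $\mathbb F_S$-span of these $\nu(S)$ vectors.

**Definition 2.1.** For $p=1$, a core $S$ is **free** if the numbers $\gamma_k$, $k\in S\setminus T$, are linearly independent over $\mathbb F_S$.

Fix one basis and one spanning tree for each connected set that we use. All proofs work for any such choice.

If $\mathbb F_S$ is a number field, also fix an integer basis of its ring of integers $\mathcal O_S$. The **height** of a vector in $\mathcal O_S^S$ is the largest absolute value of the integer coordinates of its entries.

## 3 A Universal DES

### 3.1 Separating parameters over one range of scales

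Let $\Lambda\subset\mathbb R$ be an additive group with integer basis $\xi_1,\dots,\xi_u$. Let $w^1,\dots,w^J\in\Lambda^S$ be nonzero vectors with $\sum_kw^i_ka_k=0$. Let $Z$ be the maximum over $i$ of the sum of the absolute values of all integer coordinates of $w^i$. Put
$$\kappa_0=\max\{\log(8Z),\log(2\cdot6^J)\},\qquad \gamma(\alpha)=\sum_{i,k}\alpha_iw^i_kc_k\quad(\alpha\in\mathbb Z^J).$$
For an integer $M\ge2$ and a subspace $P\subset\mathbb R^p$, define
$$b_M(P)=\dim\operatorname{span}\{\alpha\in\mathbb Z^J:|\alpha|_\infty<M,\ \gamma(\alpha)\perp P\}.$$
Suppose that $\tau\log M>\kappa_0$ and
$$J-b_M(P)\ge\tau\dim P\quad\text{for all }P\ne0. \tag{3.1}$$
Set
$$R^*=\frac{|S|\,u\,(\log M+\kappa_0)}{\tau\log M-\kappa_0}.$$

**Lemma 3.1.** *There is a constant $L_1\ge1$ such that, for every $L>L_1$, there are message functions of total length at most $R^*\log L+O(1)$ with the following property. If $(\theta,\eta,n)$ and $(\theta',\eta',n')$ produce the same messages and $|n|_\infty,|n'|_\infty\le1$, then $|\theta-\theta'|\notin(L_1,L]$.*

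**Proof.** Let $Q=4ZM$. For each multiplier $t$ in a list $t_1,\dots,t_f\in[0,t_*]$, sensor $k\in S$ sends
$$\lfloor Q\{t\xi_ax_k\}\rfloor,\qquad a=1,\dots,u,$$
where braces denote the fractional part. Write $\|\cdot\|$ for distance to the nearest integer. Equal messages imply $\|t\,w^i\cdot(x-x')\|\le1/(4M)$ for all $i$, and the interference cancels in this expression.

Let $v\in\mathbb Z^p$ be a nearest integer point to $\theta-\theta'$. Choose $t_*>0$ so small that the noises and this rounding change the expression by at most $1/(4M)$. Equal messages then imply
$$\|t\,\gamma(e_i)\cdot v\|\le\frac1{2M},\qquad i=1,\dots,J, \tag{3.2}$$
where $e_i$ are the coordinate vectors.

Take $t$ uniform on $[0,t_*]$. The Fejér kernel $\sum_{|j|<M}(1-|j|/M)e^{2\pi\mathrm i jy}$ is nonnegative, and is at least $M/3$ when $\|y\|\le1/(2M)$. Expanding a product of $J$ such kernels gives
$$\Pr\{(3.2)\}\le\left(\frac3M\right)^J\sum_{|\alpha|_\infty<M}\min\left\{1,\frac1{t_*|\gamma(\alpha)\cdot v|}\right\}.$$
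Call an index $\alpha$ in this sum resonant if $t_*|\gamma(\alpha)\cdot v|\le(2M)^J$. The other indices contribute at most 1 in total.

Let $P(v)$ be the subspace orthogonal to all $\gamma(\alpha)$ with $\alpha$ resonant. There are only finitely many possible resonant sets. Hence $P(v)$ belongs to a fixed finite family, and $v$ lies within a constant distance $L_0$ of $P(v)$. In particular, $P(v)\ne0$ when $|v|>L_0$.

A subspace of dimension $b$ contains at most $(2M)^b$ of the indices, because it projects injectively onto some $b$ coordinates. For $|v|>L_0$, (3.1) therefore gives
$$\Pr\{(3.2)\}\le2\cdot6^JM^{b_M(P(v))-J}\le(2^{\kappa_0}M^{-\tau})^{\dim P(v)}.$$

There are $O(L^{\dim P})$ integer points of norm at most $2L$ within distance $L_0$ of $P$. Choose
$$f=\left\lceil\frac{\log(\kappa L)}{\tau\log M-\kappa_0}\right\rceil$$
independent multipliers, where $\kappa$ is a large constant. The expected number of $v$ with $L_0<|v|\le2L$ that satisfy (3.2) for all of them is less than 1. Fix a list for which there is no such $v$, and take $L_1=L_0+\sqrt p$. The total length is $|S|uf\lceil\log Q\rceil\le R^*\log L+O(1)$. $\square$

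### 3.2 The complete scheme

Fix $L$, and put $\beta=L/L_1$ and $G=\lceil\log V\rceil$. The DES has two parts.

- **Coarse estimate.** The sensors in $S$ apply Lemma 3.1 to $x_k/\beta^i$ for $i=0,\dots,i_{\max}$, where $i_{\max}\ge0$ is least with $L_1\beta^{i_{\max}+1}\ge2\sqrt pV$. The fusion center finds the least $i\ge0$ for which these messages can be produced by some $(\tilde\theta,\tilde\eta,\tilde n)$ with $\tilde\theta\in[-V,V]^p$ and $|\tilde n|_\infty\le\beta^i$. It keeps one such $\tilde\theta$.
- **Refinement.** Every sensor also sends $\lfloor Gg_kx_k\rfloor$ modulo $G^2$, coordinatewise. The fusion center then knows $\bar\theta'=G^{-1}\sum_k\lfloor Gg_kx_k\rfloor$ modulo $G\mathbb Z^p$. It outputs a point $\hat\theta$ of this coset nearest to $\tilde\theta$.

**Theorem 3.2.** *Under the hypotheses of Section 3.1, $R_U\le R^*$.*

**Proof.** Let $i^*\ge0$ be least with $|n|_\infty\le\beta^{i^*}$. The chosen explanation also has noise at most $\beta^{i^*}$. Each level $i\ge i^*$ excludes $|\tilde\theta-\theta|\in(L_1\beta^i,L_1\beta^{i+1}]$, and larger distances are excluded by the diameter of the cube. Thus, for every input,
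$$|\tilde\theta-\theta|\le L_1\beta^{i^*}\le L(1+|n|). \tag{3.3}$$

It follows that $|\tilde\theta-\bar\theta'|\le\kappa(1+|n|)$ with $\kappa$ independent of $V$. We always have $|\hat\theta-\bar\theta'|\le2|\tilde\theta-\bar\theta'|$, and $\hat\theta=\bar\theta'$ if $|\tilde\theta-\bar\theta'|<G/2$. Consequently,
$$|\hat\theta-\bar\theta|\le\frac{K\sqrt p}{G}+2\kappa(1+|n|)\,\mathbf 1\{\kappa(1+|n|)\ge G/2\}.$$
The right side is bounded in mean square uniformly over the noise laws. For each law it tends to zero in mean square, by dominated convergence. Both MSE requirements follow.

The refinement costs $O(\log\log V)$ bits, so the rate is at most $(R^*\log L+O(1))/\log(L/L_1)$. Let $L\to\infty$. $\square$

Forwarding every observation, clipped to its noiseless range and rounded, also gives an estimate of the form (3.3). Hence $R_U\le K$ always holds.

For connected $S$, let $\mu_S(P)$ be the dimension over $\mathbb F_S$ of the $\mathbb F_S$-span of the restricted functionals $\gamma_k^T|_P$, $k\in S\setminus T$.

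**Corollary 3.3.** *If $\mu_S(P)\ge\mu\dim P$ for some $\mu>0$ and all subspaces $P$, then $R_U\le|S|/\mu$.*

**Proof.** Let $\Lambda_d$ be the additive group generated by the monomials of degree at most $d$ in the $\lambda_{kj}$. Its rank $u_d$ grows at most polynomially, so $\liminf_d u_{d+1}/u_d=1$.

Take $\Lambda=\Lambda_{d+1}$ and the vectors $\zeta w^{(k)}$, where $\zeta$ runs through an integer basis of $\Lambda_d$. Multiplying $\mu_S(P)$ functionals that are independent over $\mathbb F_S$ by these $\zeta$ gives $u_d\mu_S(P)$ functionals that are independent over $\mathbb Q$. Hence (3.1) holds with $\tau=u_d\mu$ for every $M$. Letting $M\to\infty$ yields $R_U\le|S|u_{d+1}/(u_d\mu)$. $\square$

## 4 The Structure of Efficient Messages

### 4.1 Normalized entropy

Fix a sequence of schemes for the Gaussian block model with $V\to\infty$. By fixing their randomness, we may assume that they are deterministic. From now on $x_k\in\mathbb R^N$. Define
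$$\mathsf H(X\mid Y)=\lim\frac{H(\lfloor X\rfloor\mid Y)}{N\log V},\qquad \mathsf I(X;Y)=\lim\frac{I(X;Y)}{N\log V},$$
with limits along a fixed nonprincipal ultrafilter. Real vectors in the first argument of $\mathsf H$ are rounded coordinatewise. Messages and conditioning variables are left unchanged. We use two elementary facts.

1. Rounding commutes with a fixed linear map up to an error taking $2^{O(N)}$ values. Therefore entropy inequalities for sums of integer vectors hold for $\mathsf H$, and fixed invertible linear maps preserve $\mathsf H$.
2. Let $X$ and $Y$ be tuples of fixed linear forms in $(\theta,\eta,n)$. Then $\mathsf H(X\mid Y)$ is the rank of the $(\theta,\eta)$-parts of $X$ modulo those of $Y$. If $X$ consists of distinct observations whose noises do not enter $Y$, the normalized differential entropy of $X$ given $Y$ has the same value.

The second fact holds because this many eigenvalues of the conditional covariance have order $V^2$. The others are bounded, and in the last case they are also bounded away from zero.

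Put $r_k=\mathsf H(m_k)$ and $r(S)=\sum_{k\in S}r_k$, and let $m$ denote all the messages.

**Lemma 4.1.** *If $T$ indexes a basis of the rows of $A$, then*
$$r(T^c)-p\ \ge\ \Big[\sum_kr_k-\mathsf H(m)\Big]+\mathsf H(m\mid\theta,m_T). \tag{4.1}$$
*Both terms on the right are nonnegative.*

**Proof.** By the second fact, the joint law of $\theta$ and the $x_k$, $k\in T$, has normalized relative entropy zero with respect to the product of its marginals. Data processing gives $\mathsf H(m_T\mid\theta)=r(T)$. The Gaussian rate–distortion bound gives
$$p\le\mathsf I(\theta;m)=\mathsf H(m)-r(T)-\mathsf H(m\mid\theta,m_T).$$
Rearranging proves (4.1). $\square$

### 4.2 Entropies of sums

A **labelled vector** is a random vector together with an auxiliary random variable, its label. Entropies of labelled vectors are always conditioned on all their labels. Define
$$\Delta(X\mid U)=\mathsf H(X+U)-\mathsf H(U)\ge0,$$
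where the two labelled vectors are taken independent. A common nonzero dilation leaves $\Delta$ unchanged. We need three inequalities:
$$\Delta(X\mid U)\le\Delta(X\mid Y)+\Delta(Y\mid U), \tag{4.2}$$
$$\Delta(X+Y\mid U)\le\Delta(X\mid U)+\Delta(Y\mid U)+\Delta(U\mid U), \tag{4.3}$$
$$\mathsf H(X-Y)\le3\mathsf H(X+Y)-\mathsf H(X)-\mathsf H(Y). \tag{4.4}$$
In (4.3), $X$ and $Y$ share a label and may be dependent. In (4.4) they are independent. It suffices to check each inequality for integer vectors with fixed labels.

For (4.2), use $H(X+U)\le H(X+Y+U)$ and the inequality $I(U;X+Y+U)\le I(U;Y+U)$ of [7]. For (4.3), let $U'$ be an independent copy of $U$. Then
$$H(X+Y+U)\le H(X+Y+U+U')\le H(U+U')+I(X;X+U)+I(Y;Y+U').$$
Inequality (4.4) is the entropy sum–difference inequality for independent variables in an abelian group [17, Theorem 1.10]. Its proof uses only submodularity, and applies to discrete variables of finite entropy.

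### 4.3 Rigidity

Let $\delta>0$. We write $f\lesssim g$ for $f\le g+\kappa\delta$, and $f\approx g$ when this holds in both directions. The constant $\kappa$ may depend on $A$, on the real coefficients displayed, and on a lower bound for the angles between distinct lines $\mathbb Rh_k$. It does not depend on $\delta$ or on the schemes.

**Theorem 4.2.** *Let $S$ be connected, with $|S|\ge2$ and basis $T$. Suppose that, for some $r\ge0$,*
$$\mathsf H(m_k)\lesssim r\ \ (k\in S),\qquad \mathsf H(m_S)\gtrsim|S|r,\qquad \mathsf H(m_S\mid\theta,m_T)\lesssim0. \tag{4.5}$$
*Let $w^1,\dots,w^b\in W_S$ be linearly independent, and let $\ell$ be the dimension of the real span of the vectors $\sum_kw^i_kc_k$. Then*
$$br\lesssim\ell.$$
*If $\mathbb F_S$ is a number field and the $w^i\in\mathcal O_S^S$ have height at most $\mathfrak h$, then $br\le\ell+\kappa\delta\log(2\mathfrak h)$, with $\kappa$ independent of the $w^i$.*

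**Proof.** *Step 1: two adjacent sensors.* Fix an edge $kj$ with $j\in T$, and put
$$z=x_k-\lambda_{kj}x_j,\qquad Y=(\theta,x_{T\setminus\{j\}}).$$
By (4.5),
$$\mathsf H(m_j,m_k)\gtrsim2r,\qquad \mathsf H(m_j,m_k\mid Y)\le\mathsf H(m_j)+\mathsf H(m_k\mid\theta,m_T)\lesssim r.$$
The rank formula gives $\mathsf H(x_j,x_k\mid Y)=1$ and $\mathsf H(z\mid Y)=0$.

If $h_j$ and $h_k$ are proportional, then $\mathsf I(x_j,x_k;Y)=0$. Hence $r\lesssim0$ and the theorem follows. We may therefore assume that this happens on no edge.

Then $\mathsf H(z)=1$ and $\mathsf I(x_j,x_k;Y)=1=\mathsf I(\lfloor z\rfloor;Y)$. By the chain rule, $\mathsf I(x_j,x_k;Y\mid\lfloor z\rfloor)=0$, so $\mathsf H(m_j,m_k\mid\lfloor z\rfloor)\lesssim r$. Thus
$$\mathsf H(z\mid m_j,m_k)=\mathsf H(z)+\mathsf H(m_j,m_k\mid\lfloor z\rfloor)-\mathsf H(m_j,m_k)\lesssim1-r. \tag{4.6}$$

*Step 2: independent cells.* Choose $\varepsilon\in(0,1/2)$ so that, for large $V$, the correlation coefficient of $x_j$ and $x_k$ has absolute value at most $1-2\varepsilon$ on every edge. Write $x_k=o_k+o_k'$, where the two parts are independent white Gaussian vectors and $o_k'$ carries a fraction $\varepsilon$ of the variance. Then $\mathsf I(x_k;o_k)=0$.

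Let $X_k$ be the vector $x_k$ with label $(o_k,m_k)$. Write $X\sim X'$ if $\Delta(X\mid X')\lesssim0$ and $\Delta(X'\mid X)\lesssim0$. The appendix deduces from (4.6) that, on every edge,
$$X_k\sim-\lambda_{kj}X_j,\qquad \mathsf H(X_k)\approx\mathsf H(X_j)\approx1-r. \tag{4.7}$$

*Step 3: the field acts on the cells.* The relation $\sim$ is symmetric, and it is transitive by (4.2). By (4.4), it survives a change of sign on either side. Let $U$ be one of the $X_j$. Following the spanning tree in (4.7) gives $X_k\sim U$ for all $k\in S$, including $U\sim U$. Every edge now gives $\lambda_{kj}U\sim U$.

Put $e(\lambda)=\Delta(\lambda U\mid U)$. By (4.2), (4.3) and dilation invariance,
$$e(\lambda\lambda')\le e(\lambda)+e(\lambda'),\qquad e(\lambda+\lambda')\le e(\lambda)+e(\lambda')+e(1), \tag{4.8}$$
and $e(1/\lambda)=e(\lambda)$ for $\lambda\ne0$. Since $e(\pm1)\lesssim0$ and $e(\lambda_{kj})\lesssim0$, we obtain
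$$e(\lambda)\lesssim0\quad\text{for each }\lambda\in\mathbb F_S. \tag{4.9}$$
Closure arguments of this kind come from sum–product theory [1].

For an integer $d\ne0$, binary expansion and (4.8) give $e(d)\le\kappa\delta\log(2|d|)$, as for sums of dilates [2, 20]. In the number field case, expansion in the integer basis therefore gives
$$e(w^i_k)\le\kappa\delta\log(2\mathfrak h). \tag{4.10}$$

*Step 4: counting entropy in two ways.* Let $U_k$, $k\in S$, be independent labelled copies of $U$, independent of the network. Put $y_k=x_k+U_k$, and condition on the labels of the $U_k$ throughout. Since $X_k\sim U$ and $\mathsf I(x_k;o_k)=0$,
$$\mathsf H(y_k\mid m_k)\le\mathsf H(X_k+U)\lesssim1-r.$$
Also $\mathsf H(y_k)\ge\mathsf H(x_k)=1$ and $\mathsf H(m_k)\lesssim r$. The chain rule gives $\mathsf H(y_k)\lesssim1$ and $\mathsf H(m_k\mid\lfloor y_k\rfloor)\lesssim0$. Hence
$$\mathsf H(y_S)\gtrsim\mathsf H(m_S,y_S)\ge\mathsf H(m_S)+\mathsf H(y_S\mid x_S)\gtrsim|S|r+|S|(1-r)=|S|. \tag{4.11}$$

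On the other hand, the $b$ vectors $\sum_kw^i_kx_k$ have joint normalized entropy $\ell$. By (4.3),
$$\mathsf H\Big(\sum_kw^i_kU_k\Big)\le\mathsf H(U)+\sum_ke(w^i_k)+|S|e(1).$$
The $w^i$ are also independent over $\mathbb R$, so they can be completed to a real basis by $|S|-b$ coordinate vectors. Expressing $y_S$ through this basis gives
$$\mathsf H(y_S)\le\ell+b(1-r)+(|S|-b)+\sum_{i,k}e(w^i_k)+\kappa\delta,$$
with $\kappa$ independent of the $w^i$. Compare this with (4.11), and apply (4.9) or (4.10). $\square$

## 5 The Minimum Rate

### 5.1 A scalar parameter

**Theorem 5.1.** *Let $p=1$. For every network satisfying the assumptions of Section 2, $R\ge\rho$. Equality holds if and only if some core is free.*

**Proof.** If $S$ is a free core, then $\mu_S(\mathbb R)=\nu(S)$. Corollary 3.3 gives $R_U\le|S|/\nu(S)=\rho$.

For the lower bound, consider schemes as in Section 4, and put $S_t=\{k:r_k>t\}$. Choose a basis $T_0$ greedily, in decreasing order of $r_k$. It has maximum weight among bases, and $|S_t\setminus T_0|=\nu(S_t)$ for all $t$. By Lemma 4.1,
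$$\sum_kr_k=\int_0^\infty|S_t|\,dt\ge\rho\int_0^\infty\nu(S_t)\,dt=\rho\,r(T_0^c)\ge\rho. \tag{5.1}$$

Now suppose that no core is free and that $\sum_kr_k\le\rho+\delta$ for a small $\delta>0$. A core consisting of one sensor has $a_k=0$ and $c_k\ne0$, and is free. So every core has at least two sensors. From (5.1),
$$r(T_0^c)\le1+\delta,\qquad \int_0^\infty\big(|S_t|-\rho\nu(S_t)\big)\,dt\le\delta.$$
The integrand is bounded below by a positive constant unless $S_t$ is empty or minimizes (2.2).

Let $r=\max_kr_k$, so that $r\ge1/K$. For small $\delta$, some $t\in[r-\kappa\delta,r)$ makes $S_t$ a minimizer. Choose a core $S\subset S_t$. Then $r_k\approx r$ for all $k\in S$.

Let $T$ be the fixed basis of $S$, and extend it greedily to a basis $T_1$ of all rows. This basis would have maximum weight if the weights on $S$ were raised to $r$. Hence $r(T_1^c)\lesssim r(T_0^c)\lesssim1$. Lemma 4.1 gives
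$$\mathsf H(m_S)\gtrsim|S|r,\qquad \mathsf H(m_S\mid\theta,m_{T_1})\lesssim0.$$
The rank formula gives $\mathsf I(x_S;x_{T_1\setminus T}\mid\theta)=0$, so $T_1$ may be replaced by $T$ in the last inequality. Thus (4.5) holds.

Since $S$ is not free, some nonzero $w\in W_S$ satisfies $\sum_kw_kc_k=0$. Theorem 4.2 with $b=1$ and $\ell=0$ gives
$$1/K\le r\le\kappa\delta. \tag{5.2}$$
There are finitely many cores, and we can fix one $w$ for each. Hence $\delta$ is bounded away from zero, and $R_G>\rho$. $\square$

We next measure the loss. Suppose that the field of every core is a number field. This holds whenever $A$ has algebraic entries. It also holds whenever $q=1$, since the graph of a core is then a tree. Define
$$\mathfrak h=\max_{S\text{ a core}}\ \min\Big\{\operatorname{height}(w):0\ne w\in W_S\cap\mathcal O_S^S,\ \sum_kw_kc_k=0\Big\}.$$
This is infinite exactly when some core is free.

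**Theorem 5.2.** *Let $p=1$. Suppose that every core field is a number field, that $\mathfrak h<\infty$, and that the lines $\mathbb Rh_k$ make pairwise angles at least $\varphi>0$. Then*
$$\rho+\frac{\kappa_1}{\log(2\mathfrak h)}\ \le\ R\ \le\ \rho+\frac{\kappa_2}{\log(2\mathfrak h)},$$
*where $\kappa_1>0$ depends only on $A$ and $\varphi$, and $\kappa_2$ depends only on $A$.*

**Proof.** In the preceding proof, $w$ can be chosen of height at most $\mathfrak h$. The second part of Theorem 4.2 replaces (5.2) by $1/K\le\kappa\delta\log(2\mathfrak h)$. The smallness condition on $\delta$ depended only on $A$, so the lower bound follows.

For the upper bound, take a core $S$ attaining $\mathfrak h$. Apply Section 3 with $\Lambda=\mathcal O_S$ and an integer basis $w^1,\dots,w^J$ of $W_S\cap\mathcal O_S^S$. Then $J=u\nu(S)$, and $u,Z,\kappa_0$ depend only on $A$.

Put $M=\lfloor\mathfrak h/(JZ)\rfloor$. Every combination $\sum_i\alpha_iw^i$ with $|\alpha|_\infty<M$ has height less than $\mathfrak h$. Hence $b_M(\mathbb R)=0$, and (3.1) holds with $\tau=J$. For large $\mathfrak h$, Theorem 3.2 gives
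$$R_U\le\frac{|S|u(\log M+\kappa_0)}{u\nu(S)\log M-\kappa_0}\le\rho+\frac{\kappa_2}{\log(2\mathfrak h)}.$$
For the remaining values of $\mathfrak h$, use $R_U\le K$ and enlarge $\kappa_2$. $\square$

### 5.2 A vector parameter

For a vector parameter, linear independence is replaced by a balance condition over subspaces. Write $\mu(P)$ for $\mu_S(P)$ when $S$ is the whole network.

**Theorem 5.3.** *Let $p\ge1$, and let $A$ be in general position. Then $R\ge pK/(K-q)$. Equality holds if and only if*
$$\frac{\mu(P)}{K-q}\ge\frac{\dim P}{p}\quad\text{for every subspace }P\subset\mathbb R^p. \tag{5.3}$$

**Proof.** All $\lambda_{kj}$ are nonzero, so the whole network $S$ is connected. Under (5.3), Corollary 3.3 gives $R_U\le pK/(K-q)$.

Put $s=K-q$. Lemma 4.1 gives $r(T^c)\ge p$ for every set $T$ of $q$ sensors. Averaging over $T$ yields $\sum_kr_k\ge pK/s$.

Suppose that $\sum_kr_k\le pK/s+\delta$. Then $r(T^c)\approx p$ for every such $T$. Comparing sets that differ in one sensor gives $r_k\approx p/s$ for all $k$. Lemma 4.1 now gives (4.5) with $r=p/s$.

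For a subspace $P$, the vectors $w\in W_S$ with $\sum_kw_kc_k\perp P$ form a space of dimension $s-\mu(P)$. Their images span a real space of dimension at most $p-\dim P$. By Theorem 4.2,
$$\frac ps\,\big(s-\mu(P)\big)\lesssim p-\dim P.$$
If $R=pK/s$, then $\delta$ can be arbitrarily small, and (5.3) follows. $\square$

### 5.3 Examples

In these examples $p=1$ and the only core is the whole network.

1. **A common background level.** Let $x_k=c_k\theta+\eta+n_k$. The field is $\mathbb Q$. Thus $R=K/(K-1)$ exactly when $c_2-c_1,\dots,c_K-c_1$ are independent over $\mathbb Q$. For three sensors with gains $0,1,c$, we get $R=3/2$ for every irrational $c$. For a reduced fraction $c=a/b\in[2,3]$ with $b\ge1$, we get $R=3/2+\Theta(1/\log(2b))$.

2. **An obstruction with no rational relation.** Let the interference gains be $(1,0),(0,1),(1,1),(1,\pi)$, and let the parameter gains be $0,0,1,c$. Then $R=2$ exactly when $c\notin\mathbb Q(\pi)$. So $c=\sqrt2$ attains the bound. The choice $c=\pi^2$ does not, although its four gain vectors are independent over $\mathbb Q$.

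3. **Interpolating a field.** Let sensors at distinct integers $t_1,\dots,t_K$ observe $\theta+(t-t_0)g(t)$, where $g$ is an unknown polynomial of degree less than $q$, $1\le q<K$, and $t_0$ is not a sensor position. After rescaling, $a_k=(1,t_k,\dots,t_k^{q-1})$ and $c_k=1/(t_k-t_0)$, so the field is $\mathbb Q$. The rational cancelling vectors are
$$w_k=\frac{\psi(t_k)}{\prod_{j\ne k}(t_k-t_j)},\qquad \psi\in\mathbb Q[t],\quad \deg\psi<K-q.$$
Partial fractions give $\sum_kw_kc_k=-\psi(t_0)/\prod_j(t_0-t_j)$. Hence $R=K/(K-q)$ exactly when $t_0$ is not algebraic of degree less than $K-q$.

## 6 Conclusion

For a scalar parameter observed by scalar sensors, we have determined exactly which gains allow the BLUE to be matched at the cut-set rate $\rho$. The answer is the same for deterministic one-shot universal schemes and for randomized block codes with known Gaussian statistics. An exact criterion also holds for vector parameters under interference in general position.

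These results concern the coefficient of $\log V$ for a fixed network with exactly known gains. The schemes have large constants, and we give no efficient decoder. When the criterion fails, we do not determine the exact value of $R$; we determine the order of the loss only under the hypotheses of Theorem 5.2. The corresponding criterion for sensors with several outputs is not treated here.

## Appendix: Proof of (4.7)

Fix an edge $kj$. The two decompositions in Step 2 can be realized together, with $o_j'$, $o_k'$ and the pair $(o_j,o_k)$ independent. Indeed, subtracting a fraction $\varepsilon$ of each variance leaves a positive definite covariance matrix for $(o_j,o_k)$. Its correlation coefficient, denoted $\cos\phi$, has absolute value at most $1-\varepsilon$.

Given both labels, $x_j$ and $x_k$ are independent, and the law of each depends only on its own label. Since an independent summand cannot reduce entropy, (4.6) gives, for $i=j,k$,
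$$1-r\lesssim\mathsf H(x_i\mid o_i)-\mathsf H(m_i)\le\mathsf H(X_i)\le\mathsf H(z\mid o_j,m_j,o_k,m_k)\lesssim1-r. \tag{A.1}$$
This proves the entropy assertion in (4.7).

Associate with each label of sensor $k$ the conditional law of $x_k$. Associate with each label of sensor $j$ the conditional law of $-\lambda_{kj}x_j$. For two such laws, consider
$$\Delta_0=H(\lfloor X\rfloor+\lfloor X'\rfloor)-H(\lfloor X'\rfloor),$$
where $X,X'$ are independent with these laws. By the proof of (4.2), $\Delta_0$ satisfies the triangle inequality. By (A.1), its normalized mean is $\lesssim0$, in either order, when the labels have their actual joint distribution. We must show the same for independent labels.

Let $\phi_0=\arccos(1-\varepsilon)$, so that $\phi\in[\phi_0,\pi-\phi_0]$. For any two unit vectors in $\mathbb R^3$ at angle at most $2\phi_0$, there is a unit vector at angle $\phi$ from both. Take one step of angle $\phi$, followed by such double steps. This produces unit vectors $v_0,\dots,v_d$, with $d$ odd and bounded in terms of $\varepsilon$, such that
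$$v_i\cdot v_{i+1}=\cos\phi,\qquad v_0\cdot v_d=0.$$

Use their Gram matrix as the correlation matrix of white Gaussian vectors $o^{(0)},\dots,o^{(d)}$, scaled alternately like $o_j$ and $o_k$. To each add a fresh independent copy of $o_j'$ or $o_k'$, and apply the corresponding encoder. This gives a chain of labels. Each consecutive pair has the actual joint distribution, while the two end labels are independent and belong to different sensors.

Apply the triangle inequality for $\Delta_0$ along the chain in each direction, take expectations, and normalize. The result is $X_k\sim-\lambda_{kj}X_j$. $\square$
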